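# How Much Must a Convex Regularizer Know About the Sampling Distribution? Lower Bounds for Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $n\times n$ matrix of rank $k$ with bounded entries from $s$ entries, sampled with replacement and observed with independent Gaussian noise, where $Ckn\le s\le n^3/k$. Under product sampling, the weighted trace-norm with a bound on the entries has squared error $\tilde O(kn/s)$. We show that least squares with *any* convex regularizer fixed in advance has worst-case error $\tilde\Omega(\sqrt{kn/s})$ under such sampling. This holds even if an oracle sets the regularization parameter, and even if the regularizer is given $cn/\log(s/kn)$ bits about the distribution, whereas $O(n\log\log s)$ bits restore the fast rate. For non-product sampling, the same lower bound holds for every convex regularizer determined by the true marginals. Both lower bounds are tight up to a logarithmic factor.

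## 1 Introduction

Salakhutdinov & Srebro (2010) showed that the trace-norm can need $\Omega(n^{4/3})$ samples to learn a low-rank matrix under non-uniform sampling, and proposed weighting it by the row and column marginals. They noted that this is odd from a Bayesian standpoint, because the prior on a user then depends on how often the user is observed, and they suggested that such regularization is nevertheless essential.

Their lower bound concerns a single regularizer, and it leaves two questions open. Could a better convex regularizer, chosen with no knowledge of the distribution, do as well as the weighted trace-norm? Could a better use of the marginals improve on it?

At constant accuracy the answer to the first question is yes. For bounded rank-$k$ targets, the max-norm has error $O(\sqrt{kn/s})$ under every distribution (Srebro & Shraibman, 2005; Foygel & Srebro, 2011; Cai & Zhou, 2016). What the weighting offers beyond this is the fast rate $\tilde O(kn/s)$, proved by Negahban & Wainwright (2012) for product distributions with marginals bounded below. For general distributions, Foygel et al. (2011) proved a square-root rate for a smoothed weighting. They suggested in a footnote that the square root could probably be removed for the squared loss, perhaps assuming i.i.d. noise.

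In Sections 2–4 we answer both questions negatively, up to logarithmic factors in the worst-case rate. No fixed convex regularizer beats the square-root rate on all product distributions. No convex regularizer determined by the marginals beats it on all distributions, so the square root of Foygel et al. cannot be removed, even at rank one. The same holds for exponentially large collections of regularizers, from which one is selected with full knowledge of the distribution. Section 5 gives the corresponding upper bounds. For bounded rank-$k$ targets, i.i.d. Gaussian noise and $Ckn\le s\le n^3/k$, the best worst-case errors are:

| The convex regularizer depends on | Product distributions | All distributions |
|---|---|---|
| at most $cn/\log(s/kn)$ bits about the distribution | $\tilde\Theta(\sqrt{kn/s})$ | $\tilde\Theta(\sqrt{kn/s})$ |
| the true marginals | $\tilde O(kn/s)$ | $\tilde\Theta(\sqrt{kn/s})$ |

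The earlier slow-rate lower bounds for matrix completion that we know of concern particular norms (Salakhutdinov & Srebro, 2010; Foygel et al., 2011), or target classes containing high-rank matrices (Cai & Zhou, 2016). In sparse regression, Zhang et al. (2017) proved a slow-rate lower bound for all coordinate-separable penalties, and Bellec (2018) studied the tension between overfitting and bias for seminorms. General convex penalties have been compared with Bayes procedures in proportional asymptotics (Celentano & Montanari, 2022; Tan et al., 2026), where the gap is in the limiting value of the risk. Here the gap is polynomial, and we assume no separability, symmetry or homogeneity.

## 2 Complexity Control by Convex Regularizers

Let $\mathcal X_k$ be the set of $n\times n$ matrices of rank at most $k$ with entries in $[-1,1]$. For a target $X^*\in\mathcal X_k$ and a distribution $\mathcal D$ on $[n]^2$, the sample $S$ consists of $s$ independent pairs $(e_t,y_t)$, with
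$$e_t\sim\mathcal D,\qquad y_t=X^*_{e_t}+\xi_t,\qquad \xi_t\sim\mathcal N(0,1).$$
The noise is independent of the locations and is drawn afresh when an entry is repeated. Write
$$\mathrm{err}_S(X)=\sum_t(X_{e_t}-y_t)^2,\qquad \|\Delta\|_{\mathcal D}^2=\sum_e\mathcal D(e)\Delta_e^2,\qquad \kappa=\frac{s}{kn}.$$
The error of an estimate $\hat X$ is $\|\hat X-X^*\|_{\mathcal D}^2$. The row and column marginals of $\mathcal D$ are $p$ and $q$, and $\mathcal D$ is a *product distribution* if $\mathcal D(i,j)=p(i)q(j)$. The letters $c,C$ denote positive absolute constants.

A *convex regularizer* is a proper, lower semicontinuous, convex function $R:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$. It may depend on $n,k,s$, but not on the sample. Infinite values allow constraints such as a bound on the entries.

A *tuned estimator* for $R$ is a measurable choice of $\hat X$, which may depend on $S$, $\mathcal D$ and even $X^*$, such that
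$$R(X)\le R(\hat X)\quad\Longrightarrow\quad \mathrm{err}_S(X)\ge \mathrm{err}_S(\hat X).\tag{1}$$
Every minimizer of $\mathrm{err}_S+\lambda R$ satisfies (1), as does every minimizer of $\mathrm{err}_S$ subject to an upper bound on $R$. The definition therefore includes cross-validation, and an oracle that picks $\lambda$ by looking at the true error.

We measure what a regularization scheme knows about $\mathcal D$ by counting the regularizers it uses. A scheme given $b$ bits uses at most $2^b$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge C$ be an integer and suppose $CL^2\le\kappa\le(n/k)^2$. Let $\mathfrak P$ be either the set of product distributions or the set of distributions with uniform marginals. Assign to each $\mathcal D\in\mathfrak P$ a convex regularizer $R_{\mathcal D}$ and a tuned estimator for it, using at most $\exp(cn/L)$ distinct regularizers. Then for some $\mathcal D\in\mathfrak P$ and $X^*\in\mathcal X_k$, with probability at least $1/2$,*
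$$\|\hat X-X^*\|_{\mathcal D}^2\ \ge\ \frac cL\,\kappa^{-1/2-1/L}.$$

Take $L=\lceil\log\kappa\rceil$ and adjust the constants. For $Ckn\le s\le n^3/k$, every scheme given at most $cn/\log\kappa$ bits then has worst-case error at least
$$\frac{c}{\log(s/kn)}\sqrt{\frac{kn}{s}}.\tag{2}$$
Taking $L$ of order $1/\gamma$ instead shows that, for fixed $\gamma\in(0,1/2]$ and large $\kappa$, error $\kappa^{-1/2-\gamma}$ requires $\Omega(\gamma n)$ bits.

A scheme that depends on $\mathcal D$ only through $p$ and $q$ uses a single regularizer on all distributions with uniform marginals, so (2) applies to it. This covers the weighted and partially weighted trace-norms, the smoothed weighted trace-norm, and each local max norm defined from the marginals (Foygel et al., 2012).

## 3 A Single Regularizer Under Non-Uniform Distributions

We begin with the idea, which builds on the two-block example of Salakhutdinov & Srebro. Take two groups of rows, $A$ and $B$, and suppose that $A$ is sampled heavily. If a sublevel set of $R$ contains good approximations to a slightly enlarged target and to many other low-rank targets, then by convexity it contains a matrix that fits part of the noise on $A$. So for the estimator to be accurate, one of those other targets must require a strictly larger value of $R$.

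Meanwhile, we lower the sampling rate of $B$ by a small factor at a time, so that approximations which are good at one step remain good at the preceding step. Once $B$ is sampled lightly enough, the target can be erased there with little effect on the training error. Alternating the roles of $A$ and $B$ keeps all targets in a finite set, while the required value of $R$ increases forever.

The argument uses only the order of the values of $R$, in the manner of revealed preference (Afriat, 1967). This is why tuning cannot defeat it.

### 3.1 The Distributions

Under the assumptions of Theorem 1, set $T=10^5L$, and let $h$ be the largest power of two not exceeding $\sqrt\kappa/(3T)$. Put
$$m=kh,\qquad \nu=m\Big\lfloor\frac n{2m}\Big\rfloor,\qquad N=nm,\qquad w=\frac s{2N}=\frac\kappa{2h}.$$
For $C$ large enough,
$$h\ge10^{10},\qquad m\le n/2,\qquad n/4<\nu\le n/2,\qquad w\ge4T^2h.\tag{3}$$

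A *state* is a vector $z\in[3L]^\nu$. Row $i\le\nu$ is *light* if $z_i\le L$ and *heavy* if $z_i>2L$. Its relative sampling rate is $\omega(z_i)$, where
$$\omega(x)=\begin{cases}1/\kappa,&x\le L,\\ \kappa^{(x-2L)/L},&L<x\le2L,\\ 1,&x>2L.\end{cases}$$
We associate with each state a distribution $\mathcal D_z$. In it, row $i\le\nu$ has $m$ *active* entries, each of probability $\omega(z_i)/(2N)$.

**Product distributions.** Let $q$ be uniform on $[m]$, and let $p(i)=\omega(z_i)/(2n)$ for $i\le\nu$. Spread the remaining mass of $p$, which lies in $[3/4,1]$, evenly over the other rows. The active entries are $[\nu]\times[m]$.

**Uniform marginals.** The active entries form the $m\times m$ diagonal blocks of $[\nu]^2$. Let $M$ be the $\nu\times\nu$ matrix equal to $\omega(z_i)/(2N)$ at each active entry $(i,j)$, and zero elsewhere. Its row and column sums are at most $1/(2n)$. Set
$$\mathcal D_z=\begin{pmatrix}M&\frac1nI-\mathrm{diag}(M\mathbf 1)&0\\[2pt] \frac1nI-\mathrm{diag}(M^\top\mathbf 1)&M^\top&0\\[2pt] 0&0&\frac1nI\end{pmatrix},$$
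where the last block has size $n-2\nu$. Every row and column sums to $1/n$.

In either construction, the support $\Omega$ does not depend on $z$, it has at most $2N$ entries, and $\Omega\cap[\nu]^2$ is exactly the set of active entries. An active entry has expected count $w$ in a heavy row and $1/(2h)$ in a light row.

Call $z,z'$ *adjacent* if $\|z-z'\|_\infty\le1$. For adjacent states,
$$\mathcal D_z\le\rho\,\mathcal D_{z'}\ \text{ entrywise},\qquad\text{where }\rho=2\kappa^{1/L}.\tag{4}$$

### 3.2 Tours

A *tour* is a cyclic sequence of states $(z^u)_{u\in\mathbb Z_T}$ with two properties:

1. Consecutive states are adjacent.
2. Let $U$ be the set of rows that are light at some time. At every time, at least $\nu/8$ rows of $U$ are heavy.

The two-block example gives a tour. Split $[\nu]$ into halves $A$ and $B$, and start with all coordinates equal to $2L+1$. Lower those of $B$ to $L$ and raise them back, then do the same for $A$. Repeat the last state until the length is $T$.

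**Proposition 2.** *Suppose the same convex regularizer $R$ is used at every state of a tour, with any tuned estimators. Then for some state $z$ of the tour and some $X^*\in\mathcal X_k$, with probability at least $1/2$,*
$$\|\hat X-X^*\|_{\mathcal D_z}^2>\varepsilon:=\frac{\eta^4N}{\rho s},\qquad\text{where }\eta=10^{-5}.$$

Since $N/s=h/\kappa$ and $h>\sqrt\kappa/(6T)$, we have
$$\varepsilon\ge\frac{\eta^4}{12T}\,\kappa^{-1/2-1/L}.\tag{5}$$
Thus Proposition 2 already gives Theorem 1 for a single regularizer.

### 3.3 Proof of Proposition 2

**The targets.** Let $H_1,\dots,H_h\in\{\pm1\}^h$ be the rows of a Hadamard matrix. Divide the first $\nu$ columns into consecutive groups of $h$, labelled cyclically by $1,\dots,k$. The active entries of row $i$ consist of exactly one group with each label $r$. We call this group *segment* $(i,r)$.

For $a\in[-1,1]^{\nu\times k}$ and $\tau\in[h]$, define $X(a,\tau)$ as follows. In row $i\le\nu$ it equals $a_{ir}H_\tau$ on every group labelled $r$, and it vanishes outside $[\nu]^2$. Up to sign and padding with zeros, each nonzero column is a column of $a$. Hence $X(a,\tau)\in\mathcal X_k$.

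Set
$$\theta=1/T,\qquad \alpha_d=\frac T2\sqrt{\frac hw}\,(1-\theta)^{-d}\quad(0\le d\le T).$$
By (3), $\alpha_0\le1/4$, so every $\alpha_d\le1$. For $i\in U$, let $d_i(u)$ be the least $d\ge0$ such that row $i$ is light at time $u-1-d$. Then $d_i(u)<T$, and $d_i(u+1)=d_i(u)+1$ unless row $i$ is light at time $u$.

An *instance* is a triple $I=(u,a,\tau)$ in which
$$a_{ir}\in\{0,\pm\alpha_0,\dots,\pm\alpha_{d_i(u)}\}\ \text{ for }i\in U,\qquad a_{ir}=0\ \text{ for }i\notin U.$$
Its distribution is $\mathcal D_{z^u}$ and its target is $X(a,\tau)$. There are finitely many instances. A matrix is *accurate* for an instance if its error there is at most $\varepsilon$.

**An extremal instance.** Suppose, for a contradiction, that in every instance $\hat X$ is accurate with probability greater than $1/2$. Let $\bar R(I)\in\mathbb R\cup\{+\infty\}$ be a median of $R(\hat X)$ in instance $I$, conditional on accuracy. For each $I$ we can then fix a deterministic matrix $X_I$ that is accurate for $I$ and has $R(X_I)\le\bar R(I)$. Also, in instance $I$,
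$$\Pr\big[\hat X\text{ is accurate and }R(\hat X)\ge\bar R(I)\big]>1/4.\tag{6}$$

From now on let $I=(u,a,\tau)$ maximize $\bar R$, and write $\mathcal D$ and $X^*$ for its distribution and target. We will construct a matrix $W$ with $R(W)\le\bar R(I)$ which, with probability greater than $3/4$, has strictly smaller training error than every accurate matrix. Together with (6), this contradicts (1).

**The noise.** For $e\in\Omega$, let $n_e$ be the number of times $e$ is sampled, and put $g_e=n_e^{-1/2}\sum_{t:e_t=e}\xi_t$. If $n_e=0$, let $g_e$ be an auxiliary independent standard Gaussian. Conditionally on the locations, $g$ is a standard Gaussian vector in $\mathbb R^\Omega$. It is therefore independent of the counts.

In the rest of the proof, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^\Omega$, and $\Lambda$ multiplies coordinate $e$ by $\sqrt{n_e}$. Expanding the square shows that, up to a term not depending on $X$, $\mathrm{err}_S(X)$ is the square of
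$$\mathrm{res}(X)=\|g-\Lambda(X-X^*)\|.$$

**The competitor.** Let $\Gamma$ be the set of rows in $U$ that are heavy at time $u$, and let $g_{ir}\in\mathbb R^h$ be the restriction of $g$ to segment $(i,r)$. Define $h+1$ instances at time $u+1$:

- $I_0=(u+1,a^0,\tau)$, where $a^0$ is zero on the rows that are light at time $u$, and equals $a/(1-\theta)$ on the others.
- $I_j=(u+1,a^j,j)$ for $j\in[h]$, where $a^j_{ir}=\alpha_0\,\mathrm{sign}\langle g_{ir},H_j\rangle$ for $i\in\Gamma$, and $a^j_{ir}=0$ otherwise.

These are valid instances by the recursion for $d_i$. Put
$$W=(1-\theta)X_{I_0}+\frac\theta h\sum_{j=1}^hX_{I_j}.$$
Convexity and the maximality of $\bar R(I)$ give $R(W)\le\bar R(I)$.

Decompose $W-X^*=P+Q+E$. Here
$$P=\frac\theta h\sum_{j=1}^hX(a^j,j),$$
the matrix $Q$ equals $-X^*$ on the light rows and zero elsewhere, and $E$ is a convex combination of the differences between $X_{I_0},\dots,X_{I_h}$ and their targets. By accuracy and (4), $\|E\|_{\mathcal D}^2\le\rho\varepsilon$. All three matrices are functions of $g$ alone, so they are independent of the counts.

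**The matrix $P$ fits part of the noise.** On a segment $(i,r)$ with $i\in\Gamma$,
$$\sqrt w\,P=\frac12\sum_{j=1}^h\mathrm{sign}(\tilde g_{irj})\frac{H_j}{\sqrt h},\qquad \tilde g_{irj}=\Big\langle g_{ir},\frac{H_j}{\sqrt h}\Big\rangle,$$
and $P$ vanishes on the rest of $\Omega$. The $\tilde g_{irj}$ are independent standard Gaussians. Their number is $G=|\Gamma|m$, which lies in $[N/32,N]$. Hence $\|P\|^2=G/(4w)$, and
$$\|g\|^2-\|g-\sqrt wP\|^2=\sum_{i,r,j}\Big(|\tilde g_{irj}|-\frac14\Big).$$
Each summand has mean greater than $0.54$ and variance less than $1$. Since $N\ge10^{10}$ and $|\Omega|\le2N$, Chebyshev's inequality shows that, with probability at least $0.99$, the sum is at least $G/2$ and $\|g\|\le2\sqrt N$. On this event,
$$\|g\|-\|g-\sqrt wP\|\ \ge\ \frac{G/2}{2\|g\|}\ \ge\ \frac{\sqrt N}{256}.\tag{7}$$

**Accurate matrices fit almost none of the noise.** Let $F=\{e\in\Omega:n_e>\eta^{-2}s\mathcal D(e)\}$. Discarding the coordinates in $F$ shows that, simultaneously for all accurate $X$,
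$$\mathrm{res}(X)\ \ge\ \|g\|-\|g_F\|-\eta^{-1}\sqrt{s\varepsilon}\ \ge\ \|g\|-\|g_F\|-\eta\sqrt N.$$
Applying the triangle inequality to $\mathrm{res}(W)$, we obtain
$$\mathrm{res}(X)-\mathrm{res}(W)\ \ge\ \|g\|-\|g-\sqrt wP\|-\eta\sqrt N-J,\tag{8}$$
where
$$J=\|g_F\|+\|(\Lambda-\sqrt w)P\|+\|\Lambda Q\|+\|\Lambda E\|.$$

We bound the four terms using the independence of $g$ and the counts.

- By Markov's inequality, $\Pr[e\in F]\le\eta^2$. Hence $\mathbf E\|g_F\|^2\le2\eta^2N$.
- At an active entry of a heavy row, $\mathbf E(\sqrt{n_e}-\sqrt w)^2\le\mathrm{Var}(n_e)/w\le1$. Hence $\mathbf E\|(\Lambda-\sqrt w)P\|^2\le N/(4w)\le\eta^2N$.
- On $\Omega$, the matrix $Q$ is bounded by one and supported on active entries of light rows. Hence $\mathbf E\|\Lambda Q\|^2\le N/(2h)\le\eta^2N$.
- Finally, $\mathbf E\|\Lambda E\|^2=s\,\mathbf E\|E\|_{\mathcal D}^2\le s\rho\varepsilon=\eta^4N$.

Thus $\mathbf EJ\le5\eta\sqrt N$, and $J\le50\eta\sqrt N$ with probability at least $0.9$. Since $51\eta<1/256$, inequalities (7) and (8) show that, with probability at least $0.89$, we have $\mathrm{err}_S(W)<\mathrm{err}_S(X)$ for every accurate $X$. This event meets the event in (6). On the intersection, $R(W)\le R(\hat X)$ and $\mathrm{err}_S(W)<\mathrm{err}_S(\hat X)$, contradicting (1). ∎

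## 4 Regularizers with Partial Knowledge of the Distribution

A scheme with several regularizers can avoid the two-block tour by switching between them along the way. We now show that avoiding every tour takes exponentially many regularizers. Color each state $z$ by the regularizer assigned to $\mathcal D_z$.

**Lemma 3.** *Let $\delta=1/2000$ and $K=3L\ge1/\delta$. Every coloring of $[K]^\nu$ with at most $\frac12\exp(\delta\nu/K)$ colors contains a monochromatic tour.*

*Proof.* There is at least one color, so $\nu\ge(K/\delta)\log2>50$. In a uniformly random state, each row is independently heavy with probability $1/3$. By Hoeffding's inequality, for every $V\subseteq[\nu]$,
$$\Pr\big[\text{fewer than }|V|/4\text{ rows of }V\text{ are heavy}\big]\le e^{-|V|/72},\tag{9}$$
and the same holds for light rows. In particular, at least half of all states have at least $\nu/4$ heavy rows. Among these states choose a monochromatic set $\mathcal G$ with
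$$|\mathcal G|\ge K^\nu e^{-\delta\nu/K}.$$

We first find a large subset of $\mathcal G$ that is connected by short paths. We use ball growing (Awerbuch, 1985), measuring a set $B$ by $\sigma(B)=|B|^{1/\nu}$.

Pick a remaining point of $\mathcal G$. Let $B_t$ consist of the points reachable from it in at most $t$ steps between adjacent remaining points. Since $1\le\sigma(B_t)\le K$, there is a $t<K/\delta$ with $\sigma(B_{t+1})\le\sigma(B_t)+\delta$. Declare $B_t$ a *cluster*, delete $B_{t+1}$, and repeat until nothing remains. Summing over clusters,
$$|\mathcal G|\le\sum_B(\sigma(B)+\delta)^\nu.\tag{10}$$

Points in different clusters are never adjacent. The sets $B+\{0,1\}^\nu$ are therefore disjoint subsets of $[K+1]^\nu$. The Brunn–Minkowski inequality states that $\mathrm{vol}^{1/\nu}$ is superadditive under sums of nonempty compact sets. Applied to $B+[0,1]^\nu$ and $[0,1]^\nu$, it gives $|B+\{0,1\}^\nu|\ge(\sigma(B)+1)^\nu$. Consequently
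$$\sum_B(\sigma(B)+1)^\nu\le(K+1)^\nu.\tag{11}$$

Let $B^*$ be a largest cluster, and put $\sigma^*=\sigma(B^*)$. The function $(x+\delta)/(x+1)$ is increasing, so (10) and (11) give
$$e^{-\delta/K}\le\frac{\sigma^*+\delta}{\sigma^*+1}\Big(1+\frac1K\Big)\le\exp\Big(\frac1K-\frac{1-\delta}{\sigma^*+1}\Big).$$
It follows that $\sigma^*\ge(1-2\delta)K-1\ge(1-3\delta)K$. So $B^*$ contains a fraction at least $(1-3\delta)^\nu>e^{-\nu/576}$ of all states.

By (9), whenever $|V|\ge\nu/8$, some state in $B^*$ makes at least a quarter of $V$ light. Choose such states successively, taking $V$ to be the rows not yet made light. Since $(3/4)^8<1/8$, at most eight states suffice to cover all but $\nu/8$ rows.

Starting at the center of $B^*$, walk to each chosen state and back. This closed walk stays in $\mathcal G$ and has length at most $16K/\delta=96000L\le T$. Pad it to length $T$ by repeating a state. Each state on it has at least $\nu/4$ heavy rows, of which at most $\nu/8$ are never light. The walk is therefore a tour. ∎

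*Proof of Theorem 1.* We have $\nu>n/4$ and $n\ge\sqrt\kappa\ge\sqrt C\,L$. For $c$ small and $C$ large, it follows that $\exp(cn/L)\le\frac12\exp(\delta\nu/K)$. Lemma 3 gives a tour on which a single regularizer is used. Proposition 2 and (5) complete the proof. ∎

## 5 The Max-Norm and the Weighted Trace-Norm

We now check that Theorem 1 is nearly tight, both in the error and in the number of bits. The methods in this section are standard.

Let $\mathcal C$ be a set of matrices with entries in $[-2,2]$ that contains zero. Define
$$\Psi(\mathcal C)=\sup_{\Delta\in\mathcal C}\Big[\|\Delta\|_{\mathcal D}^2-\frac{\mathrm{err}_S(X^*+\Delta)-\mathrm{err}_S(X^*)}s\Big]\ \ge0.$$
The difference of training errors is $\sum_t(\Delta_{e_t}^2-2\xi_t\Delta_{e_t})$. Apply symmetrization, contraction for the $4$-Lipschitz map $x\mapsto x^2$, and the comparison of Rademacher with Gaussian averages (Ledoux & Talagrand, 1991). This gives
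$$\mathbf E\,\Psi(\mathcal C)\le C\,\mathbf E\sup_{\Delta\in\mathcal C}\frac1s\sum_t\xi_t\Delta_{e_t}.\tag{12}$$

We first recall the known max-norm guarantee. Let $\mathcal K$ be the set of matrices with max-norm at most $\sqrt k$ and entries in $[-1,1]$. It contains $\mathcal X_k$ (Foygel & Srebro, 2011, Lemma 1). It lies in $2\sqrt k$ times the convex hull of the rank-one sign matrices (Srebro & Shraibman, 2005), of which there are at most $4^n$. Least squares over $\mathcal K$ has error at most $\Psi(\mathcal K-X^*)$, so by (12) its expected error is $O(\sqrt{kn/s})$ under every $\mathcal D$. Hence (2) is tight up to its logarithm.

For the weighted trace-norm
$$\|X\|_{\mathrm{tr}(p,q)}=\|\mathrm{diag}(\sqrt p)\,X\,\mathrm{diag}(\sqrt q)\|_{\mathrm{tr}},$$
we need a version of the guarantee of Negahban & Wainwright (2012) that permits very small marginals and rounded weights. It follows by truncating rare entries, as in Foygel et al. (2011).

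**Proposition 4.** *Let $s\ge n\ge2$, let $\mathcal D$ be a product distribution, and let $X^*\in\mathcal X_k$. Suppose $p\le\tilde p\le2p+2/s$ and $q\le\tilde q\le2q+2/s$ coordinatewise. Put $\mu=\sqrt{n\log(2n)/s}$ and $\lambda=C_0\mu$, for a large absolute constant $C_0$. Let $\hat X$ minimize*
$$\mathrm{err}_S(X)/s+\lambda\|X\|_{\mathrm{tr}(\tilde p,\tilde q)}$$
*over matrices with entries in $[-1,1]$. Then, with probability at least $0.9$,*
$$\|\hat X-X^*\|_{\mathcal D}^2\le40k\lambda^2=O\Big(\frac{kn\log n}{s}\Big).$$

*Proof.* Write $|\!|\!|\cdot|\!|\!|$ for $\|\cdot\|_{\mathrm{tr}(\tilde p,\tilde q)}$. Let $\mathcal C$ consist of the $\Delta$ such that $X^*+\Delta$ is feasible and $|\!|\!|\Delta|\!|\!|\le21k\lambda$.

Call an entry *rare* if its probability is below $1/b$, where $b=ns/\log(2n)$. Rare entries have total probability at most $\mu^2$, so they contribute at most $2\mu^2$ to the Gaussian average in (12).

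If $e_t=(i,j)$ is not rare, let $B_t$ have the single nonzero entry $(\tilde p(i)\tilde q(j))^{-1/2}$, at $(i,j)$. Otherwise let $B_t=0$. Conditionally on the locations, Theorem 4.1.1 of Tropp (2015) gives
$$\mathbf E_\xi\Big\|\sum_t\xi_tB_t\Big\|_{\rm op}\le\sqrt{2v\log(2n)},\qquad v=\max\Big\{\Big\|\sum_tB_tB_t^\top\Big\|_{\rm op},\Big\|\sum_tB_t^\top B_t\Big\|_{\rm op}\Big\}.$$
Both matrices defining $v$ are diagonal. Each of their $2n$ diagonal entries is a sum of independent variables in $[0,b]$, with total mean at most $sn$. Bounding $\mathbf E\,e^{v/b}$ by the sum of the $2n$ exponential moments gives $\mathbf Ev\le(e-1)sn+b\log(2n)\le3sn$. By trace-norm duality and (12),
$$\mathbf E\,\Psi(\mathcal C)\le C(k\lambda\mu+\mu^2).$$
For $C_0$ large, $\Psi(\mathcal C)\le k\lambda^2$ with probability at least $0.9$. We work on this event.

If $A$ has rank at most $k$, then every $B$ satisfies
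$$\|A+B\|_{\rm tr}-\|A\|_{\rm tr}\ge\|B\|_{\rm tr}-2\sqrt{2k}\,\|B\|_{\rm F},$$
by the usual decomposition of $B$ relative to the singular spaces of $A$ (Recht et al., 2010). We apply this to the weighted versions of $X^*$ and $\Delta\in\mathcal C$. For $C_0\ge7$, the weighted Frobenius norm satisfies
$$\sum_{ij}\tilde p(i)\tilde q(j)\Delta_{ij}^2\le4\|\Delta\|_{\mathcal D}^2+48n/s\le(2\|\Delta\|_{\mathcal D}+\lambda)^2.$$
So if the objective at $X^*+\Delta$ is no larger than at $X^*$, then
$$\|\Delta\|_{\mathcal D}^2+\lambda|\!|\!|\Delta|\!|\!|\ \le\ k\lambda^2+2\sqrt{2k}\,\lambda\,(2\|\Delta\|_{\mathcal D}+\lambda)\ \le\ \tfrac12\|\Delta\|_{\mathcal D}^2+20k\lambda^2.\tag{13}$$

Suppose $\hat X-X^*\notin\mathcal C$. By convexity, (13) would then apply to the point of the segment from $0$ to $\hat X-X^*$ at which $|\!|\!|\Delta|\!|\!|=21k\lambda$, which is impossible. Hence (13) applies to $\hat X-X^*$ and gives the claim. ∎

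Now round each of $\max\{p(i),1/s\}$ and $\max\{q(j),1/s\}$ up to a power of two. The resulting weights satisfy Proposition 4 and yield at most $(1+\log_2s)^{2n}$ regularizers. For product distributions, $O(n\log\log s)$ bits therefore suffice for error $\tilde O(kn/s)$. By Theorem 1, any fixed improvement on the exponent $1/2$ needs $\Omega(n)$ bits.

## 6 Discussion

In our model, the dependence of the weighted trace-norm on the sampling frequencies cannot be designed away. A maximum a posteriori estimate under a log-concave prior on $X$ is a tuned estimator, at any temperature. No such prior chosen independently of $\mathcal D$ matches the weighted trace-norm on product distributions. To match it, a prior must use a constant number of bits per user, and rounded marginal weights use little more. For general distributions, no convex use of the marginals improves the worst-case rate of the max-norm by more than a logarithm.

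The scope of Theorem 1 has several limits. It concerns the unweighted squared loss, and regularizers chosen from $\mathcal D$ with only their strength tuned on the data. It does not cover weights computed from the sample, rank-truncated factorizations or posterior means, and it makes no claim about computational hardness. The hard distributions sample their heavy entries repeatedly, and the proof relies on this. We have also made no attempt to obtain practical constants. It would be interesting to know how much of the gap remains when entries are almost never repeated, and whether the logarithm in (2) is necessary.
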